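# Faster Algorithms for Univariate Least Square Piecewise Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ points $(x_i,y_i)\in\mathbb R\times\mathbb R$, piecewise polynomial regression asks for a function $f$, made of polynomials of degree at most $g$ on disjoint intervals, that minimizes $\lambda k+\sum_i(y_i-f(x_i))^2$, where $k$ is the number of pieces. For fixed $g$ and sorted input, Lokshtanov, Suri and Xue gave a $(1+\varepsilon)$-approximation in $O(\frac n\varepsilon\log\frac1\varepsilon)$ time, and asked for a subquadratic exact algorithm.

For every fixed $g$, on a real RAM, we improve the approximation time to $O(n\varepsilon^{-1/4}\log^5\frac1\varepsilon)$ and give an exact algorithm with expected time $O(n^{2-1/(3g+4)})$. Under the Orthogonal Vectors Hypothesis we also prove two limits for the word RAM. For some fixed degree, a linear-time scheme must depend polynomially on $1/\varepsilon$. For the exact problem, no exponent below 2 works for all degrees.

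**Keywords and phrases** Segmented regression, Approximation scheme, Total positivity, Fine-grained complexity

## 1 Introduction

One polynomial of fixed degree can be fitted to $n$ points by least squares in linear time. When the data change their behavior along the $x$-axis, it is better to cut them into intervals and fit each interval separately. More intervals always fit at least as well, so each is charged a penalty.

Formally, we are given points $(x_1,y_1),\dots,(x_n,y_n)$ with $x_1\le\dots\le x_n$ and a penalty $\lambda>0$. We seek disjoint intervals covering all the $x_i$, and a function $f$ that is a polynomial of degree at most $g$ on each of them, minimizing the *loss*
$$\lambda k+\sum_{i=1}^n(y_i-f(x_i))^2,$$
where $k$ is the number of intervals. Hidden constants may depend on $g$.

Dynamic programming solves this problem in $O(n^2)$ time [10]. Lokshtanov, Suri and Xue [13] gave a $(1+\varepsilon)$-approximation in $O(\frac n\varepsilon\log\frac1\varepsilon)$ time, the best bound we know of for general degree. Our main result lowers the exponent of $1/\varepsilon$ from $1$ to $1/4$. It makes no assumption on the spacing, magnitude or distribution of the data.

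▶ **Theorem 1.** *For every fixed $g$ and every $0<\varepsilon\le1/2$, a $(1+\varepsilon)$-approximate solution for sorted input can be computed deterministically in $O(n\varepsilon^{-1/4}\log^5\frac1\varepsilon)$ time on a real RAM.*

The same paper asks whether the exact problem can be solved in subquadratic time. Known tools for semi-algebraic sets yield a positive answer.

▶ **Theorem 2.** *For every fixed $g$, an optimal solution can be computed in $O(n^{2-1/(3g+4)})$ expected time on a real RAM.*

Our last result limits further progress. The Orthogonal Vectors Hypothesis (OVH) states that for every $\beta>0$ there is a $c$ such that an orthogonal pair between two sets of $n$ vectors in $\{0,1\}^{c\log n}$ cannot be detected in $O(n^{2-\beta})$ time on a word RAM.

▶ **Theorem 3.** *Assume OVH. For every $\beta\in(0,1)$ there are $g$ and $C$ such that no word-RAM algorithm finds a $(1+n^{-C})$-approximate solution of degree $g$ in $O(n^{2-\beta})$ time, even for sorted input with $O(\log n)$-bit rational coordinates. In particular, for some $g$ and some $c>0$, there is no word-RAM scheme with running time $O(n\varepsilon^{-c})$.*

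We do not claim that the exponent $1/4$ is optimal, and we do not address the bivariate results of [13].

To prove Theorem 1, we arrange the costs of all candidate pieces in a matrix indexed by their two endpoints. We cover the relevant entries by squares whose side lengths sum to about $n/\eta$. Inside each square, the two ends of a piece interact through a matrix of rank one, up to a relative error $O(\eta^4)$ in the cost. All transitions of the dynamic program in such a square then reduce to planar nearest-neighbor queries.

**Related work.** The closest work is [13]. Its scheme tries $O(\frac1\varepsilon\log\frac1\varepsilon)$ left endpoints for each right endpoint, chosen by rounding costs geometrically. Pruning rules for the exact dynamic program [11, 14, 15] are very effective in practice, but their speed depends on the data. Acharya et al. [1] give fast algorithms with statistical guarantees under a noise model.

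For a prescribed number of pieces, Guha, Koudas and Shim [8] and Tatti [17] give approximation schemes that are fast when this number is small. Lemma 11 adapts their idea of searching over rounded costs.

We borrow several other ideas. The divide-and-conquer evaluation of the dynamic program is standard (see [12]). The vectors $a_{ij},b_{ij}$ below produce the recursive residuals of Brown, Durbin and Evans [3]. Partitioning a matrix into blocks of low rank is the principle behind hierarchical matrices [9]. Theorem 2 combines a data structure of Agarwal et al. [2] with Yao's grouping trick [19]. Theorem 3 rests on a dimension reduction of Saha, Xu and Ye [16].

**Organization.** Section 2 fixes notation, and Section 3 proves Theorem 1. Theorems 2 and 3 are proved in Appendices A and B.

## 2 Notation and basic concepts

Put $d=g+1$. Polynomials have degree at most $g$. By scaling the $y$-values we take $\lambda=1$.

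We replace the points sharing an $x$-coordinate by one point, whose value is their mean and whose weight $w_i$ is their number. This subtracts the same nonnegative amount from every loss, so approximation guarantees carry back to the original data. Thus we assume $x_1<\dots<x_n$. For an interval $[i,j]$ of indices, define
$$\delta[i,j]=\min_f\sum_{k=i}^jw_k(y_k-f(x_k))^2,\qquad c[i,j]=1+\delta[i,j].$$
We must partition $[1,n]$ into intervals of minimum total cost $c$. Call this minimum $\mathsf{opt}$.

The function $\delta$ vanishes on intervals with at most $d$ points, so $\mathsf{opt}\le n$. Restricting a best fit shows that $\delta(I)\ge\sum_t\delta(I_t)$ for disjoint subintervals $I_t$ of $I$. After computing prefix sums of the $O(1)$ relevant moments, we can solve the normal equations of any interval in $O(1)$ time.

Identify a polynomial $f$ with the vector $(\sqrt{w_k}f(x_k))_k\in\mathbb R^n$, and put $\mathbf y=(\sqrt{w_k}y_k)_k$. Let $V[i,j]$ be the space of vectors supported in $[i,j]$ and orthogonal to all polynomials. Its dimension is $\max(0,j-i+1-d)$. If $\Pi[i,j]$ is the orthogonal projection onto it, then $\delta[i,j]=\|\Pi[i,j]\mathbf y\|^2$.

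For $j-i\ge d$, let $a_{ij}$ and $b_{ij}$ be the unit vectors in the directions of $\Pi[i,j]e_i$ and $\Pi[i,j]e_j$, where the $e_k$ are the coordinate vectors. We have orthogonal decompositions
$$V[i,j]=V[i+1,j]\oplus\mathbb Ra_{ij}=V[i,j-1]\oplus\mathbb Rb_{ij}.$$
Up to scaling, each of these vectors is a coordinate vector minus a polynomial restricted to $[i,j]$. Their inner products with each other and with $\mathbf y$ therefore take $O(1)$ time.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## 3 A faster approximation scheme for univariate data

Throughout this section, $\eta=\varepsilon^{1/4}/4$ and $L=\ln(2n^2/\eta^6)$.

### 3.1 Rectangles of candidate pieces

For $j-i\ge d+1$, we measure the interaction between the two ends of $[i,j]$ by
$$\rho(i,j)=\langle a_{i,j-1},b_{i+1,j}\rangle,\qquad \mu(i,j)=-\ln(1-\rho(i,j)^2).$$
Here $|\rho|<1$, since only the first vector has a nonzero $i$-th entry.

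A *rectangle* is a set of index pairs $R=[i_1,i_0]\times[j_0,j_1]$ with $i_1\le i_0<j_0\le j_1$. Its *inner corner* is $(i_0,j_0)$, its *outer corner* is $(i_1,j_1)$, and its *core* is $C=[i_0+1,j_0-1]$. We call $R$ *proper* if $|C|\ge d$. For a proper rectangle, define
$$\mu(R)=\sum_{(i,j)\in R}\mu(i,j),\qquad \chi(R)=\ln\frac{\rho(i_1,j_0)\,\rho(i_0,j_1)}{\rho(i_0,j_0)\,\rho(i_1,j_1)}.$$
If $\rho$ had rank one on $R$, then $\chi$ would vanish on every subrectangle. The first lemma shows that the four corners of $R$ control all these values.

▶ **Lemma 4.** *All the numbers $\rho(i,j)$ are nonzero and have the same sign. If $R_1,\dots,R_k$ are disjoint subrectangles of a proper rectangle $R$, then*
$$-\mu(R)\le\sum_t\chi(R_t)\le\chi(R)+\mu(R).$$

**Proof.** For $1\le k\le n-d$, let $z_k$ be the vector whose inner product with $(\sqrt{w_l}\,t_l)_l$ is the divided difference of the values $t_k,\dots,t_{k+d}$ at $x_k,\dots,x_{k+d}$. Its support is $[k,k+d]$. Its first nonzero entry has sign $(-1)^d$ and its last is positive. The vectors $z_i,\dots,z_{j-d}$ form a basis of $V[i,j]$.

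By the recurrence for divided differences, the matrix with rows $z_k$ is a product of $d$ bidiagonal matrices, each with negative diagonal and positive superdiagonal, and a positive diagonal matrix. Hence the matrix
$$\Omega=\big((-1)^{k+l}\langle z_k,z_l\rangle\big)_{k,l}$$
is a product of bidiagonal and diagonal matrices with positive entries on their bands. By the Cauchy–Binet formula, all minors of $\Omega$ are nonnegative (see [6] for background).

Let $\Delta(i,j)$ be the principal minor of $\Omega$ on $i,\dots,j-d$, the empty minor being 1. It is a Gram determinant of independent vectors, so it is positive. Let $H(i,j)$ be the minor with rows $i,\dots,j-d-1$ and columns $i+1,\dots,j-d$. It is positive too: its Cauchy–Binet expansion has a positive term that uses the superdiagonal of the first factor and the diagonal of every other factor.

Let $z,z'$ be the components of $z_i,z_{j-d}$ orthogonal to $V[i+1,j-1]$. They are positive multiples of $(-1)^da_{i,j-1}$ and $b_{i+1,j}$. Their Gram matrix is the Schur complement
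$$\frac1{\Delta(i+1,j-1)}\begin{pmatrix}\Delta(i,j-1)&-H(i,j)\\-H(i,j)&\Delta(i+1,j)\end{pmatrix},$$
whose determinant is $\Delta(i,j)/\Delta(i+1,j-1)$. Therefore
$$\rho(i,j)=\frac{(-1)^gH(i,j)}{\sqrt{\Delta(i,j-1)\Delta(i+1,j)}},\qquad 
\mu(i,j)=\ln\frac{\Delta(i,j-1)\Delta(i+1,j)}{\Delta(i,j)\Delta(i+1,j-1)}.$$
This proves the first claim.

For a $2\times2$ subrectangle $K=\{i,i+1\}\times\{j-1,j\}$ of $R$, these formulas give
$$\chi(K)=\nu(K)-\frac{\mu(i,j-1)+\mu(i+1,j)}2,\qquad \nu(K)=\ln\frac{H(i,j-1)H(i+1,j)}{H(i,j)H(i+1,j-1)}.$$
By the Desnanot–Jacobi identity, the numerator in $\nu(K)$ exceeds the denominator by a product of two minors of $\Omega$. So $\nu(K)\ge0$.

By telescoping, $\chi$ of a rectangle is the sum of $\chi(K)$ over its $2\times2$ subrectangles. Over all $K\subseteq R$, the subtracted terms total at most $\mu(R)$. Thus $\sum_t\chi(R_t)$ is at least $-\mu(R)$ and at most $\sum_{K\subseteq R}\nu(K)\le\chi(R)+\mu(R)$. ◀

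Next we relate $\rho$ to the costs. Fix a proper rectangle $R$. For its rows $i$ and columns $j$, write $a_i=a_{i,j_0-1}$ and $b_j=b_{i_0+1,j}$, and let $P=(\langle a_i,b_j\rangle)_{i,j}$. Each of the two families is orthonormal and orthogonal to $V(C)$.

The vectors $a_i,\dots,a_{i_0},b_{j_0},\dots,b_j$ are independent, as their supports show. Counting dimensions, they form a basis of the orthogonal complement of $V(C)$ in $V[i,j]$. Let $\Sigma_{ij}$ be their Gram matrix. Its diagonal blocks are identity matrices, and its off-diagonal block is a submatrix of $P$. If $\xi_{ij}$ lists their inner products with $\mathbf y$, then
$$\delta[i,j]=\delta(C)+\xi_{ij}^T\Sigma_{ij}^{-1}\xi_{ij}.\tag{1}$$

▶ **Lemma 5.** *Let $R$ be proper.*

1. *We have $\|P\|_F^2\le\mu(R)$. If $\|P\|_F^2\le1/2$, then $\mu(R)\le1$.*
2. *The number $e^{-\mu(R)}$ can be computed in time linear in the number of rows.*
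3. *If $\mu(R)\le\eta^2$, then $\|P-\rho|_R\|_F\le4\eta^3$.*

**Proof.** Let $a',b'$ be the components of $a_i,b_j$ orthogonal to $V[i+1,j-1]$. They are positive multiples of $a_{i,j-1}$ and $b_{i+1,j}$, so the cosine of their angle is $\rho(i,j)$. Hence
$$1-\rho(i,j)^2=\frac{\det\Sigma_{ij}\,\det\Sigma_{i+1,j-1}}{\det\Sigma_{i,j-1}\,\det\Sigma_{i+1,j}},$$
where a determinant equals 1 if either family is empty. Multiplying over $R$ gives
$$e^{-\mu(R)}=\det\Sigma_{i_1j_1}=\det(I-P^TP).$$
Part 1 follows by applying $t\le-\ln(1-t)$, and $-\ln(1-t)\le2t$ for $t\le1/2$, to the eigenvalues of $P^TP$.

For part 2, run Gram–Schmidt on the $b_j$ and then on $a_{i_0},\dots,a_{i_1}$. This shows that $\det\Sigma_{i_1j_1}=\prod_i\langle a_i,a_{i,j_1}\rangle^2$.

For part 3, let $r_i$ and $r'_j$ be the norms of row $i$ and column $j$ of $P$, and put $\Sigma=\Sigma_{i+1,j-1}$. Since $\|P\|\le\eta\le1/4$, we have $\|\Sigma^{-1}\|\le2$ and $\|\Sigma^{-1}-I\|\le2\eta$. Let $\alpha$ and $\beta$ list the inner products of $a_i$ and $b_j$ with the vectors defining $\Sigma$. They have disjoint supports, with $\|\alpha\|\le r_i$ and $\|\beta\|\le r'_j$. Thus
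$$|\langle a',b'\rangle-P_{ij}|=|\alpha^T(\Sigma^{-1}-I)\beta|\le2\eta r_ir'_j.$$
Also $\|a'\|^2=1-\alpha^T\Sigma^{-1}\alpha\in[1-2\eta^2,1]$, and likewise for $b'$. It follows that
$$|P_{ij}-\rho(i,j)|\le2\eta r_ir'_j+2\eta^2|\rho(i,j)|.$$
Each of $\sum r_i^2$, $\sum r_j'^2$ and $\sum_R\rho^2$ is at most $\eta^2$, which gives the bound. ◀

### 3.2 Processing a good square

A proper square $R$ with core $C$ is *good* if it satisfies three conditions:

- **(G1)** $\mu(R)\le\eta^2$;
- **(G2)** $\chi(R)\le\eta^2$ or $\mu(R)\le\eta^6$;
- **(G3)** $c[i_1,j_1]\le(1+\eta)\,c(C)$.

By Lemma 5, a square of side $s$ can be tested in $O(s)$ time. (To avoid evaluating logarithms, one may use the thresholds $\ln(1+\eta^2)$ and $\ln(1+\eta^6)$. They are smaller by a factor of at most 2, which changes only the constant in Lemma 8.)

We use the following classical result. Given $s$ sites in the plane with additive weights, one can build their weighted Voronoi diagram [7] and a point-location structure [5] in $O(s\log s)$ time. A site minimizing weight plus Euclidean distance to a query point is then found in $O(\log s)$ time.

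▶ **Lemma 6.** *Let $R$ be a good square of side $s\ge2$, with a number $F(i-1)$ given for each row $i$. In $O(s\log s)$ time one can find, for every column $j$, a row $i(j)$ such that*
$$F(i(j)-1)+c[i(j),j]\le F(i-1)+(1+\varepsilon)\,c[i,j]\quad\text{for all rows }i.$$

**Proof.** We first find vectors $u,v$, with all $v_j\ne0$, such that $\|P-uv^T\|_F\le7\eta^3$. If $\mu(R)\le\eta^6$, take $u=0$ and $v=(1,\dots,1)$. Otherwise take $u_i=\rho(i,j_0)/\rho(i_0,j_0)$ and $v_j=\rho(i_0,j)$. Then
$$u_iv_j=\rho(i,j)\exp\chi([i,i_0]\times[j_0,j]).$$
By Lemma 4, (G1) and (G2), the exponent lies in $[-\eta^2,2\eta^2]$. So $\|uv^T-\rho|_R\|_F\le3\eta^2\|\rho|_R\|_F\le3\eta^3$, and Lemma 5 gives the claim.

Let $\tilde\Sigma_{ij}$ and $\tilde\delta[i,j]$ result from replacing $P$ by $uv^T$ in (1). Both $P$ and $uv^T$ have norm at most $1/2$, so both inverses have norm at most 2. Hence $\|\Sigma_{ij}^{-1}-\tilde\Sigma_{ij}^{-1}\|\le28\eta^3$. By (1) and (G3), $\|\xi_{ij}\|^2\le2\eta\,c(C)$. Therefore
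$$|\tilde\delta[i,j]-\delta[i,j]|\le56\eta^4c(C).\tag{2}$$

In $O(s)$ time, compute all the partial sums
$$p_i=\sum_{k=i}^{i_0}u_k\langle a_k,\mathbf y\rangle,\quad \sigma_i=\sum_{k=i}^{i_0}u_k^2,\quad q_j=\sum_{k=j_0}^{j}v_k\langle b_k,\mathbf y\rangle,\quad \tau_j=\sum_{k=j_0}^{j}v_k^2.$$
We have $\tau_j>0$ and $\sigma_i\tau_j\le1/4$. Inverting $\tilde\Sigma_{ij}$ reduces to a $2\times2$ system and gives
$$\tilde\delta[i,j]-\delta(C)-\|\xi_{ij}\|^2=\frac{p_i^2\tau_j+q_j^2\sigma_i-2p_iq_j}{1-\sigma_i\tau_j}=\frac{X^2}{Y}-\frac{q_j^2}{\tau_j},$$
where $X=q_j/\tau_j-p_i$ and $Y=1/\tau_j-\sigma_i>0$. Note that $\|\xi_{ij}\|^2$ is a function of $i$ plus a function of $j$.

For every $\kappa>0$, the inequality $0\le1+t/2-\sqrt{1+t}\le t^2/8$ for $t\ge0$ yields
$$0\le\frac{X^2}Y-\Big(2\kappa\sqrt{X^2+\kappa^2Y^2}-2\kappa^2Y\Big)\le\frac{X^4}{4\kappa^2Y^3}.$$
We find $\max|X|$ and $\min Y$ in $O(s)$ time, and choose $\kappa$ so that the right side is always at most $\eta^4c(C)$.

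The square root is the distance between the site $(p_i,\kappa\sigma_i)$ and the query point $(q_j/\tau_j,\kappa/\tau_j)$. All other terms of $F(i-1)+\tilde\delta[i,j]$, including $-2\kappa^2Y$, split into a function of $i$ and a function of $j$. We use the function of $i$, divided by $2\kappa$, as the weight of the site.

One weighted nearest-neighbor query per column now minimizes $F(i-1)+\tilde\delta[i,j]$ to within $\eta^4c(C)$. By (2), the row found minimizes $F(i-1)+c[i,j]$ to within $113\eta^4c(C)\le\varepsilon\,c(C)$. Finally, $c(C)\le c[i,j]$ for every row $i$. ◀

### 3.3 The algorithm and its running time

We append dummy points on the right so that $n$ is a power of two. The algorithm maintains values $F(j)$, initially $F(0)=0$ and $F(j)=\infty$ for $j>0$. To *relax* $(i,j)$ means to set $F(j)\leftarrow\min\{F(j),F(i-1)+c[i,j]\}$, recording $i$ if the value drops. We call Solve$(1,n)$ and trace back from the last original point.

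**Algorithm 1**

```
Solve(l, r):
    if l = r then relax (l, l) and return
    m ← (l + r − 1)/2
    Solve(l, m);  Visit([l, m] × [m+1, r]);  Solve(m+1, r)

Visit(R):
    if R is a single pair then relax it
    else if δ(core of R) > n then discard R
    else if R is good then relax (i(j), j) for each column j     ▷ Lemma 6
    else call Visit on the four quadrants of R
```

Every finite $F(j)$ is the cost of a partition of $[1,j]$, and $F(i-1)$ is final whenever row $i$ is used. A pair with $\delta[i,j]\le n$ is never discarded. For such a pair, the final values satisfy $F(j)\le F(i-1)+(1+\varepsilon)c[i,j]$. Since $\mathsf{opt}\le n$, this applies to every piece of an optimal solution. Summing shows that the output costs at most $(1+\varepsilon)\mathsf{opt}$.

For the running time, fix a square $[m-N+1,m]\times[m+1,m+N]$ passed to Visit by Solve. From now on, "square" means one of its dyadic subsquares. The next lemma holds however badly conditioned the data are.

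▶ **Lemma 7.** *Only $O(N/s)$ squares of side $s$ are improper or have $\mu>1$.*

**Proof.** At most $d^2$ of them are improper. For any square, define the orthogonal projections
$$E=\Pi[i_1,j_0-1]-\Pi(C),\qquad E'=\Pi[i_0+1,j_1]-\Pi(C).$$
If the square is proper, they project onto the spans of the $a_i$ and of the $b_j$. Let $J_-$ and $J_+$ project onto the coordinates $\le m$ and $>m$. Inserting $I=J_++J_-$ between $E$ and $E'$, we get
$$\|P\|_F^2=\|EE'\|_F^2\le(\|EJ_+\|_F+\|J_-E'\|_F)^2\le2\operatorname{tr}(J_+E)+2\operatorname{tr}(J_-E').$$

Sum $\operatorname{tr}(J_+E)\ge0$ over the squares with a fixed column range. The sum telescopes to
$$\operatorname{tr}(J_+\Pi[m-N+1,j_0-1])-\operatorname{tr}(J_+\Pi[m+1,j_0-1]).$$
With $r=j_0-1-m$, the first trace is at most $r$, and the second equals $\dim V[m+1,j_0-1]\ge r-d$. So the sum is at most $d$. The same holds for $\operatorname{tr}(J_-E')$ and a fixed row range.

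Thus $\|P\|_F^2$ sums to at most $4dN/s$ over the proper squares of side $s$. By Lemma 5, at most $8dN/s$ of them have $\mu>1$. ◀

Define the *size* of a family of squares as the sum of their side lengths.

▶ **Lemma 8.** *The squares visited have size $O(NL^3/\eta)$.*

**Proof.** We use three facts about a family $\mathcal F$ of squares inside a square of side $S$.

- **(a)** If $\mathcal F$ has $O(tS/s)$ members of each side $s$, its size is $O(tSL)$.
- **(b)** If $\mathcal F$ has $O(\eta^{-2})$ members of each side, its size is at most $S\sum_{k\ge0}2^{-k}\min\{4^k,O(\eta^{-2})\}=O(S/\eta)$.
- **(c)** The maximal squares not belonging to $\mathcal F$ have size at most $S+2\operatorname{size}(\mathcal F)$, since each is the whole square or a quadrant of a member.

It suffices to bound the size of the squares that are split. Each of them is improper, or violates (G1) or (G2), or violates (G3) and has $\delta(C)\le n$.

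By Lemma 7 and (a), the squares that are improper or have $\mu>1$ have size $O(NL)$. Let $\mathcal Q$ be the family of maximal squares among the others. By (c), it also has size $O(NL)$. For (G1) and (G2), it remains to look inside a square $Q\in\mathcal Q$, say of side $S$.

*Violations of (G1).* Since $\mu(Q)\le1$, there are at most $\eta^{-2}$ violators of each side. By (b), their size is $O(S/\eta)$.

*Violations of (G2).* Call a square *live* if $\mu>\eta^6$. A live square contains a pair with $\mu(i,j)>\eta^6/n^2$, and hence with $\rho(i,j)^2\ge e^{-L}$.

The squares of side $s$ in $Q$ lie on fewer than $2S/s$ *diagonals*, along which successive squares differ by the shift $(-s,s)$. Suppose a diagonal has at least two live squares, and choose a pair as above in the first and in the last. Let $R\subseteq Q$ be the rectangle with these pairs as its inner and outer corners. Then $\chi(R)\le L$, because $|\rho|<1$. Also $\mu(R)\le1$, and $R$ contains all squares between the two on the diagonal. By Lemma 4, the diagonal has at most $L+3$ live squares with $\chi>1$.

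By (a), the family $\mathcal F$ of live squares in $Q$ with $\chi>1$ has size $O(SL^2)$. By (c), so do the maximal squares of $Q$ outside $\mathcal F$.

A violator of (G2) outside $\mathcal F$ lies in one of these maximal squares $Q'$. The violator is live, so $Q'$ is live, and thus $\chi(Q')\le1$. By Lemma 4, $Q'$ contains at most $2/\eta^2$ squares of each side with $\chi>\eta^2$. Applying (b) to every such $Q'$, the violators in $Q$ have size $O(SL^2/\eta)$. Summing over $\mathcal Q$ gives $O(NL^3/\eta)$.

*Violations of (G3).* Consider a diagonal of the whole $N\times N$ square. The interval $[i_1,j_1]$ of one square is the core of the next. So $c(C)\ge1$ never decreases along the diagonal, and it grows by a factor of more than $1+\eta$ after each violator. The diagonal therefore has $O(L/\eta)$ violators with $\delta(C)\le n$. By (a), their total size is $O(NL^2/\eta)$. ◀

A visited square of side $s$ takes $O(sL)$ time, excluding recursive calls. The values of $N$ sum to $O(nL)$ over all calls of Solve. We have proved the following.

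▶ **Corollary 9.** *Algorithm 1 finds a $(1+\varepsilon)$-approximation in $O(n\varepsilon^{-1/4}\log^5(n/\varepsilon))$ time.*

### 3.4 Making the time linear in $n$

We cut the input into chunks of small optimum, and handle the long chunks by a different method.

▶ **Lemma 10.** *In $O(n)$ time, one can partition $[1,n]$ into intervals, called chunks, such that each chunk has optimum $O(1/\varepsilon)$ and these optima sum to at most $(1+2\varepsilon)\mathsf{opt}$.*

**Proof.** Scan from left to right, forming maximal blocks with $\delta\le1$. Say there are $K$ blocks. Extend every odd-numbered block, other than the last block, by the next point. This gives at least $(K-1)/2$ disjoint intervals with $\delta>1$. Each of them either is cut by the optimal solution, or lies in one piece and contributes more than 1 to its error. Hence $\mathsf{opt}\ge1+(K-1)/2\ge K/2$.

Form chunks of $\lceil1/\varepsilon\rceil$ consecutive blocks, the last chunk possibly having fewer. Each block costs at most 2, so each chunk has optimum $O(1/\varepsilon)$. Cutting an optimal solution at the chunk boundaries adds at most $\varepsilon K\le2\varepsilon\,\mathsf{opt}$ pieces and does not increase the error. ◀

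▶ **Lemma 11.** *For a chunk of $n'$ points, a $(1+\varepsilon)$-approximation can be found in $O(n'+\varepsilon^{-4}\log(2n'))$ time.*

**Proof.** Number the points of the chunk from 1, and set $r(0)=0$. For $t\ge1$, let $r(t)$ be the largest $j$ such that, for some $t'<t$, either $j=r(t')$, or $j>r(t')$ and $c[r(t')+1,j]\le(t-t')\varepsilon$. This takes $t$ binary searches and yields a partition of $[1,r(t)]$ of cost at most $t\varepsilon$. We stop as soon as $r(t)=n'$.

Let the optimal pieces have right ends $j_1<\dots<j_k$ and costs $c_1,\dots,c_k$. Put $t_l=\sum_{h\le l}\lceil c_h/\varepsilon\rceil$. Since $\delta$ is monotone under inclusion, induction gives $r(t_l)\ge j_l$. As every $c_h\ge1$, we have $t_k\varepsilon\le(1+\varepsilon)\sum_hc_h$. This proves the approximation ratio and shows that $t_k=O(\varepsilon^{-2})$. ◀

Apply Corollary 9 to the chunks with $n'\le\varepsilon^{-5}$. Apply Lemma 11 to the others, where it takes $O(n')$ time because $\varepsilon^{-4}\le n'^{4/5}$. The total cost is at most $(1+\varepsilon)(1+2\varepsilon)\mathsf{opt}\le(1+4\varepsilon)\mathsf{opt}$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof.

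▶ **Theorem 1.** *For every fixed $g$ and every $0<\varepsilon\le1/2$, a $(1+\varepsilon)$-approximate solution for sorted input can be computed deterministically in $O(n\varepsilon^{-1/4}\log^5\frac1\varepsilon)$ time on a real RAM.*

# Appendix

## A A subquadratic exact algorithm

Agarwal et al. [2] prove the following. For fixed $D$ and $\beta>0$, any $r$ semi-algebraic sets of constant complexity in $\mathbb R^D$ can be preprocessed in $O(r^{D+\beta})$ expected time, so that the first set hit by a vertical query ray is found in $O(\log^2r)$ time.

We keep Solve and replace Visit by an exact procedure for $[m-N+1,m]\times[m+1,m+N]$. It must minimize $F(i-1)+\delta[i,j]$ in each column. The $O(1)$ columns with $j<m+d$ are handled by brute force.

For an interval $I$, let $M(I)\in\mathbb R^{3g+2}$ list the sums $\sum_Iw_kx_k^t$ for $0\le t\le2g$ and $\sum_Iw_ky_kx_k^t$ for $0\le t\le g$. Let $Y(I)=\sum_Iw_ky_k^2$. When $|I|\ge d$, the normal equations give $\delta(I)=Y(I)-\Phi(M(I))$. Here $\Phi$ is a fixed rational function, defined wherever the moment matrix is nonsingular.

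Associate with row $i$ the graph of
$$z\mapsto F(i-1)+Y[i,m]-\Phi(M[i,m]+z).$$
This is a semi-algebraic set of constant complexity in $\mathbb R^D$, where $D=3g+3$. Its height over $z=M[m+1,j]$ is $F(i-1)+\delta[i,j]-Y[m+1,j]$. Thus the upward ray over this point, starting at height $-Y[m+1,j]-1$, first hits a best row for column $j$.

Split the rows into groups of at most $r=\lceil N^{1/D}\rceil$, and query each group with each column. The expected time is
$$O\big((N/r)(r^{D+\beta}+N\log^2N)\big)=O(N^{2-1/(3g+4)})$$
for small enough $\beta$. Over the levels of Solve, these bounds form a geometric series.

▶ **Theorem 2.** *For every fixed $g$, an optimal solution can be computed in $O(n^{2-1/(3g+4)})$ expected time on a real RAM.*

## B Conditional hardness for large degree

In the problem Max-IP$_k$, we are given $p_1,\dots,p_n,q_1,\dots,q_n\in\{-n,\dots,n\}^k$ and must compute $\max_{a,b}p_a\cdot q_b$. Its hardness is due to Saha, Xu and Ye [16], building on [4, 18]. They state it for superconstant dimension, so we derive the form we need from their encoding lemma.

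▶ **Fact 12** ([16, Lemma 3.1]). *There are constants $K,w$ such that the following holds for all sufficiently large $\ell$ and all $b\ge1$. With $B=\lceil\ell^{Kb\sqrt\ell}\rceil$, there are maps $\alpha,\alpha':\{0,1\}^b\to\{0,\dots,B\}^w$ such that, for all $x,y\in(\{0,1\}^b)^\ell$, the number $\sum_{i=1}^\ell\alpha(x_i)\cdot\alpha'(y_i)$ is at most $B$ and determines whether $x\cdot y=0$.*

▶ **Corollary 13.** *Under OVH, for every $\beta\in(0,1)$ there is a $k$ such that Max-IP$_k$ cannot be solved in $O(n^{2-\beta})$ time.*

**Proof.** Suppose some $\beta$ is achievable for all $k$, and consider Boolean vectors of dimension $D=c\log n$. Take a large constant $\ell$ and the largest $b$ with $B\le D$. Then $b=\Theta(\log D/(\sqrt\ell\log\ell))$ and $2^b\le\sqrt D$, so exhaustive search finds the maps in $n^{o(1)}$ time.

Pad each vector with zeros, cut it into $r=\lceil D/(b\ell)\rceil$ parts of $b\ell$ bits, and encode each part in $\mathbb Z^{w\ell}$. Combine the $r$ encodings coordinatewise by Chinese remaindering, using $r$ primes between $D$ and $D^2$. The inner product of two resulting vectors determines, through its residues, whether the originals are orthogonal. The entries are at most $D^{2r}=n^{O(c\log\ell/\sqrt\ell)}\le n^{\beta/10}$ for large $\ell$.

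So only $O(n^{\beta/5})$ values $v$ of the inner product need testing. The number $-(p\cdot q-v)^2$ is the inner product of $-(p,1)^{\otimes2}$ and $(q,-v)^{\otimes2}$, so each test is one Max-IP instance of constant dimension. The total time is $O(n^{2-4\beta/5})$ for every $c$, contradicting OVH. ◀

We now work with unweighted data and allow repeated $x$-values. The *gain* of an interval $I$ is
$$\gamma(I)=\sum_Iy^2-\delta(I)=\max\Big\{\Big(\sum_Iyf\Big)^2:\ \sum_If^2=1\Big\}.$$
Being the norm of a projection, $\sqrt\gamma$ is 1-Lipschitz in $y$. The loss of a partition is $\sum y^2$ plus its *excess* $\sum_I(1-\gamma(I))$. We first build data in which only designated intervals recover their penalty.

▶ **Lemma 14.** *For odd $g\ge3$, there are a set $T\subset(\frac12,g+\frac12)$ of $2g$ rationals, a polynomial $\phi$ of degree $g$, and $\theta>0$, with the following properties. On $T$, the polynomial $\phi$ has norm 1 and is orthogonal to all polynomials of lower degree. In the data set formed by the "tiles" $\{(x+gt,\phi(x)):x\in T\}$, $t\in\mathbb Z$, every finite interval other than a tile has gain at most $1-2\theta$.*

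**Proof.** Let $\pi(x)=\prod_{k=1}^g(x-k)$. For a small rational $\omega>0$, let $T$ consist of the $g$ *pairs* $k\pm\omega/\pi'(k)$. On these points $\pi/\omega=\pm1+O(\omega)$, so its inner product with any fixed polynomial is $O(\omega)$.

Let $\phi$ be the component of $\pi/\omega$ orthogonal to the lower degrees. Their Gram matrix has a nonsingular limit as $\omega\to0$, so again $\phi=\pm1+O(\omega)$ on $T$. Thus $\sum_T\phi^2=2g+O(\omega)$. Moreover, $\sum_T\phi f$ is $O(\omega)$ times the coefficient of $x^g$ in $f$. We show that each interval $I$ other than a tile has gain at most $2g-1+O(\omega)$, uniformly in $I$. Fixing $\omega$ and normalizing $\phi$ then proves the lemma.

Suppose $I$ meets more than $g$ pairs, and let $\sum_If^2=1$. Interpolation at $g+1$ points of $I$ with mutual distances $\Omega(|I|)$ bounds the coefficient of $x^g$ by $O(|I|^{-g})$. So the complete tiles contribute $O(\omega)$ to $\sum_Iyf$ in total. Interpolation at points from $g+1$ consecutive pairs gives $f'=O(1)$ near every pair that $I$ meets. So the $O(1)$ other complete pairs contribute $O(\omega)$. At most two points remain, and hence $\gamma(I)\le2+O(\omega)$.

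Suppose $I$ meets at most $g$ pairs. If $|I|<2g$, the bound is immediate. Otherwise $I$ consists of $g$ complete pairs, including the last pair of one tile and the first of the next. As $g$ is odd, the signs of $y$ on these four points are $-,+,-,+$. So $y$ changes sign at least $g+1$ times on $I$. Every polynomial then errs by at least $1-O(\omega)$ at some point, which gives the bound. ◀

**The construction.** Take an instance of Max-IP$_k$ with $n$ large. Using one new coordinate for the $p_a$ and another for the $q_b$, pad all vectors to norm $U=2kn$. Then $\|p_a+q_b\|^2=2U^2+2p_a\cdot q_b>U^2$. Put $p_0=q_0=0$, and fix an odd $g\ge k+5$.

The *center* consists of $2g+1$ fixed rational abscissas in $(-\frac12,\frac12)$, each repeated $W$ times with $y=0$. Here $W$ is a large constant. Give the polynomials the inner product $\langle f,f_1\rangle=\sum_{\text{center}}ff_1$. Those that vanish at $\pm1$ and are orthogonal to $(x\pm1)^g$ form a space of dimension at least $g-3\ge k+2$. We embed the padded vectors isometrically in this space.

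Let $h=n^{-2g-6}$ and $\zeta=h^{g-1/2}$. Shrink $n$ consecutive tiles horizontally by the factor $h$, and place them within $O(nh)$ of $-1$. Do the same at $+1$. On each side, number the tiles outward from the center.

On left tile $a$, let $\phi_a$ be the copy of $\phi$. Let $r_a$ be the polynomial of degree less than $g$ satisfying
$$\sum_{\text{tile }a}r_af=\langle p_a-p_{a-1},f\rangle\qquad\text{whenever }\deg f<g.$$
By interpolation, such an $f$ with norm 1 on the tile has $\|f\|=O(h^{1-g})$. So $\zeta r_a$ has norm $O(Uh^{1/2})=O(n^{-g-2})$ on the tile. Give the tile the values $\alpha_a\phi_a+\zeta r_a$, where $\alpha_a>0$ makes their norm 1. Treat the right tiles in the same way, using the $q_b$.

Every tile now has gain exactly 1. The total change to the values has norm $o(1)$, so every other interval within one side has gain at most $1-\theta$.

**The intended solutions.** For $0\le a,b\le n$, let $I_{ab}$ consist of the center, the first $a$ left tiles and the first $b$ right tiles. On the left, write $f$ as a polynomial of lower degree plus a multiple of $(x+1)^g$. On the right, use $(x-1)^g$. The lower-degree parts telescope, and the remaining parts contribute $O(n(nh)^g)\|f\|$. Hence
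$$\sum_{I_{ab}}yf=\zeta\big(\langle p_a+q_b,f\rangle+O(n^{-2})\|f\|\big).\tag{3}$$
We always have $\sum_{I_{ab}}f^2\ge\|f\|^2$. For $f=p_a+q_b$, which vanishes at $\pm1$, the sum is at most $(1+O(n^3h^2))\|f\|^2$. Therefore
$$\gamma(I_{ab})=\zeta^2\big(\|p_a+q_b\|^2+o(1)\big).$$
The partition into $I_{ab}$ and the remaining tiles has excess $1-\gamma(I_{ab})$.

▶ **Lemma 15.** *The minimum excess is $1-\max_{a,b}\gamma(I_{ab})$.*

**Proof.** We need two bounds. First, an interval $I$ containing at least $g+1$ abscissas of the center has gain at most $\theta$. To see this, scale $f$ so that $\max_{[-2,2]}|f|=1$. Then $\sum_If^2=\Omega(W)$. The complete tiles contribute $o(1)$ to $\sum_Iyf$ by (3), and the at most two partial tiles contribute at most $2\sqrt{2g}$. So the gain is $O(1/W)$, which is at most $\theta$ for large $W$.

Second, an interval containing some but not all of the center has gain at most $1-\theta$. It meets at most one side, and adding points with $y=0$ cannot raise the gain. So we only need to consider the case where its part in that side is exactly one tile. Let $\sum_If^2=1$. Interpolating at one center point and one point from each pair of the tile bounds the coefficient of $x^g$ by $O(h^{1-g})$. The inner product of $f$ with the tile's copy of $\phi$ is then $O(h)$, so the gain is $o(1)$.

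Thus every piece contributes a nonnegative amount to the excess. A partition containing some $I_{ab}$ therefore has excess at least $1-\gamma(I_{ab})$. Every other partition has excess at least 1, as follows.

- If a piece lies inside the center, it contributes 1.
- Otherwise, if the center is cut, exactly two pieces meet it. One has gain at most $\theta$, and the other at most $1-\theta$.
- Otherwise, the piece containing the center has gain at most $\theta$ and ends inside a tile. Its neighbor there is not a tile, so it has gain at most $1-\theta$. ◀

The instance has $O(n)$ points, and its optimum is
$$2n+1-\zeta^2\Big(2U^2+2\max_{a,b\ge1}p_a\cdot q_b+o(1)\Big).$$
Rounding the $y$-values to $O(\log n)$ bits changes the loss of every partition by $o(\zeta^2)$. Building the rounded instance takes $n\log^{O(1)}n$ time, and so does evaluating a returned partition to this precision.

Hence a $(1+\varepsilon)$-approximation with $\varepsilon=\zeta^2/(10n)=n^{-O(1)}$ determines the integer $\max p_a\cdot q_b$. Corollary 13 now gives the first statement of Theorem 3. The second follows by taking $\beta=1/2$ and $c=1/(2C)$.

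▶ **Theorem 3.** *Assume OVH. For every $\beta\in(0,1)$ there are $g$ and $C$ such that no word-RAM algorithm finds a $(1+n^{-C})$-approximate solution of degree $g$ in $O(n^{2-\beta})$ time, even for sorted input with $O(\log n)$-bit rational coordinates. In particular, for some $g$ and some $c>0$, there is no word-RAM scheme with running time $O(n\varepsilon^{-c})$.*
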